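# On the Complexity Needed to Improve on Linear Discriminant Analysis with Randomly Oriented Centroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear discriminant analysis (LDA) is studied in a $p$-dimensional location model without symmetry assumptions. The standardized error is a Lipschitz image of a gaussian vector plus a small independent gaussian term, and the standardized centroids are bounded and randomly oriented. As $p\to\infty$ with the constants of the model fixed, no rule that reads $o(p)$ adaptively chosen linear features improves on the error of LDA by a fixed amount. The same holds for rules that are constant on $\exp\{o(\sqrt p)\}$ convex cells. Both orders are exact, and the Bayes error can be far below the error of LDA. Versions are given for the sample rule when $n/p\to\infty$ and for log-concave errors.

*AMS subject classification:* 62H30, 60E15.

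*Key words and phrases:* Bayes error, classification trees, inverse location regression models, nearest neighbor rules, reduced rank rules, Stein kernel.

## 1. INTRODUCTION

An individual with feature vector $x\in\mathbb R^p$ has to be allocated to one of $k\ge2$ groups. Its label $g$ equals $i$ with probability $\pi_i>0$. A rule is a Borel map $\rho:\mathbb R^p\to\{1,\dots,k\}$, its error is $L(\rho)=\Pr[\rho(x)\ne g]$, and the smallest possible error is the Bayes error $L^*$. The features are assumed to follow the inverse location regression model
$$x=\mu_g+\Sigma^{1/2}u,\qquad Eu=0,\quad \operatorname{Var}(u)=I_p, \tag{1}$$
where $\Sigma$ is positive definite and $u$ is independent of $g$.

Velilla and Hernández (2002) proved that, for fixed $p$ and equal priors, the error of LDA converges to $L^*$ when $u$ has a spherical density with a continuous, positive and strictly decreasing generator. They wished to explain why LDA competes so well with more elaborate procedures in studies such as Michie, Spiegelhalter and Taylor (1994). Without symmetry LDA is in general inconsistent, so consistency can only be part of the explanation. In their closing section they recall another one, due to Hastie, Tibshirani and Friedman (2001, p. 89), according to which the data support only simple boundaries. This suggests a precise question. When LDA is not the Bayes rule, how complicated must a rule be in order to beat it?

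This paper answers the question in high dimension for two measures of complexity. Suppose that $u$ is a Lipschitz image of a gaussian vector plus a small gaussian term, and that the standardized centroids are bounded and randomly oriented. Then, with high probability, a rule that reads $r$ linear features, or is constant on $N\ge k$ convex cells, gains over the populational LDA rule at most a constant times
$$\delta=\Big(\frac{r+\log^2N}{p}\Big)^{1/6}. \tag{2}$$
The competitor may be designed with full knowledge of the model. Conversely, there are models of this kind in which either $\epsilon p$ features or $e^{\epsilon\sqrt p}$ cells give a fixed gain, for every $\epsilon>0$.

Section 2 defines the competing rules and discusses earlier work. Section 3 proves the main bound. Section 4 treats the sample rule and log-concave errors, and section 5 shows that both thresholds are exact. Section 6 contains final comments, and section 7 the auxiliary results.

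## 2. BACKGROUND AND MOTIVATION

A prime denotes transposition and a dot a derivative. The euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Relative entropy is $D(\cdot\|\cdot)$, mutual information is $I(\cdot\,;\cdot)$, and $\mathcal L(\cdot)$ is the law of a random element.

All the procedures below are affine equivariant. Replacing $x$ by $\Sigma^{-1/2}(x-\mu_0)$, where $\mu_0$ is any reference point, turns (1) into $x=\theta_g+u$. A *linear rule* assigns $x$ to the smallest index that maximizes $\log\pi_i+\beta_i'x+c_i$. The populational LDA rule $l$ has $\beta_i=\theta_i$ and $c_i=-|\theta_i|^2/2$. The distance from a linear rule to $l$ is measured by
$$\zeta=\sum_{i=1}^k\Big(|\beta_i-\theta_i|+\big|c_i+|\theta_i|^2/2\big|\Big). \tag{3}$$

Two families of competitors are considered.

*i)* A rule belongs to $\mathcal F_r$ if it is a Borel function of $t_1,\dots,t_r$, where $t_j=a_j'x$ and the direction $a_j$ is a Borel function of $t_1,\dots,t_{j-1}$. Fixed directions give the subfamily $\mathcal F_r^0$. It contains reduced rank LDA with $r$ coordinates, and any classifier applied after a linear reduction to dimension $r$, such as the reductions in Cook and Yin (2001). It also contains the layered neural networks with $r$ units in the first layer. The family $\mathcal F_r$ contains in addition all trees of depth $r$ with oblique splits.

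*ii)* A rule belongs to $\mathcal C_N$ if, up to a Lebesgue null set, $\mathbb R^p$ can be partitioned into at most $N$ convex sets on each of which the rule is constant. Examples are oblique trees with $N$ leaves and nearest prototype rules with $N$ prototypes. The $m$-nearest neighbor rule built from $n$ observations, in any Mahalanobis metric, belongs to $\mathcal C_{n^m}$. Linear rules belong to $\mathcal C_k$.

For $1\le r\le p$ and $N\ge k$, put
$$L(r,N)=\inf\{L(\rho):\rho\in\mathcal F_r\cup\mathcal C_N\}.$$
This number bounds from below the conditional error of every sample rule with values in these families, however it is trained.

Most low dimensional projections of a high dimensional vector are known to be nearly gaussian under mild conditions (Diaconis and Freedman 1984; Klartag 2007; Reeves 2017). Conditional means given such projections are nearly linear (Hall and Li 1993; Leeb 2013). Seddik et al. (2020) showed that the Gram matrices of Lipschitz images of gaussian vectors behave like those of gaussian mixtures. Results of this kind explain why the error of a linear rule should be close to its value under normality. They do not bound $L(r,N)$ from below, because the best competitor chooses its directions after seeing the model, and can choose the least gaussian ones. A bound that is uniform over all such choices is needed.

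The starting point is that LDA would be optimal, up to its intercepts, if the class laws were exponential tilts of $\mathcal L(u)$ instead of translates. It will be shown that, for most centroids, no rule in $\mathcal F_r\cup\mathcal C_N$ can tell a translate from a tilt when $\delta$ is small.

## 3. OPTIMALITY WITHOUT SYMMETRY

Call a random vector $w$ *$b$-subgaussian* if $Ee^{a'w}\le e^{b^2|a|^2/2}$ for all $a$. Fix $\kappa\ge1$, $\Delta\ge1$ and $0<\sigma\le1$.

**(H1)** The error in (1) is $u=F(z)+\sigma\varepsilon$. Here $z$ is standard gaussian of any dimension, $F$ is $\kappa$-Lipschitz, and $\varepsilon\sim N_p(0,I_p)$ is independent of $z$.

**(H2)** The centroids are drawn once, independently of all errors and labels. Each $\theta_i$ satisfies $|\theta_i|\le\Delta$ and is $\Delta/\sqrt p$-subgaussian.

Errors of rules are always computed conditionally on the centroids. Condition (H1) allows skewness, multimodal marginals and nonlinear dependence. Condition (H2) allows any dependence among the centroids. It holds when an arbitrary configuration in the ball of radius $\Delta$ is rotated by a uniformly distributed orthogonal matrix. Such a rotation preserves all Mahalanobis distances, and for spherical $u$ it does not change the problem.

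Throughout, $C$ is an absolute constant and $K$ is a constant of the form $C(\kappa\Delta/\sigma)^C$. Their values may change from line to line. Put $s=\sigma/\sqrt2$, $\alpha=1-s^2$ and $\ell=2\kappa$, and split the gaussian term into independent halves:
$$v=F(z),\qquad y=v+s\varepsilon_1,\qquad u=y+s\varepsilon_2 .$$
Let $P$ be the law of $y$. It is a centered $\ell$-Lipschitz image of a standard gaussian law, with dispersion matrix $\alpha I_p$. Finally, put $D_0=8\ell^2\Delta^2$. The standard inequalities used below are stated in appendix 7.1.

### 3.1 Regular centroids

The departure of $P$ from normality is described by a Stein kernel. The next result is proved in appendix 7.2.

**Proposition 1** *Under (H1) there is a matrix valued function $Q$, with $\|Q\|\le2\kappa^2$, such that*
$$E[y\,h(y)]=E[(\alpha I_p+Q(y))\nabla h(y)] \tag{4}$$
*for every $C^1$ function $h$ that, with its gradient, grows at most exponentially. Moreover, for every law $\nu$,*
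$$\|E_\nu Q\|_F^2\le K\,D(\nu\|P). \tag{5}$$

Given $\theta$, write $\xi(y)=Q(y)'\theta$. This vector need not be short. What matters is that its mean stays small under changes of measure. Call $\theta$ *regular* if $|\theta|\le\Delta$ and
$$|E_\nu\xi|\le K_0\Big(\frac{1+D(\nu\|P)}p\Big)^{1/4}\quad\text{for every law }\nu, \tag{6}$$
where $K_0$ is the constant in the next proposition. Its proof is a version of Maurey's empirical method.

**Proposition 2** *There is a constant $K_0$ of the form $K$ such that, under (H1) and (H2), each centroid is regular with probability at least $1-e^{-\sqrt p}$.*

**Proof.** Let $P_0$ be the law of the centroid. Fix an integer $1\le q\le p$, and define
$$R_q(\theta)=\sup\{|(E_\nu Q)'\theta|:D(\nu\|P)\le q\}.$$
The supremum can be restricted to a countable family of laws that does not depend on $\theta$. Hence there is a measurable choice $\nu_\theta$, with $D(\nu_\theta\|P)\le q$, such that $M=E_{\nu_\theta}Q$ satisfies $|M'\theta|\ge R_q(\theta)/2$.

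Let $A$ be any Borel set with $P_0(A)\ge e^{-2\sqrt p}$. Draw $\theta$ from $P_0(\cdot\mid A)$. Then draw $T=(y_1,\dots,y_m)$ i.i.d. from $\nu_\theta$, where $m=\lceil\sqrt{p/q}\,\rceil$, and put $\widehat M=m^{-1}\sum_jQ(y_j)$. Then $E(\widehat M\mid\theta)=M$. By (5) and the bound $\|Q\|_F^2\le Kp$,
$$E\|\widehat M\|_F^2\le Kq+Kp/m\le K\sqrt{pq}.$$
Also $I(\theta;T)\le E\,D(\nu_\theta^{\otimes m}\|P^{\otimes m})\le mq$, so
$$D(P_0(\cdot\mid A)\|P_0)+I(\theta;T)\le2\sqrt p+mq\le4\sqrt{pq}.$$
Jensen's inequality and lemma 1 of appendix 7.1, with $b=\Delta/\sqrt p$, give
$$ER_q(\theta)^2\le4E|\widehat M'\theta|^2\le K_1\sqrt{q/p},$$
where $K_1$ does not depend on $A$. Therefore the set $\{R_q^2>K_1\sqrt{q/p}\}$ has $P_0$-probability less than $e^{-2\sqrt p}$.

The union of these sets over $q$ has probability at most $pe^{-2\sqrt p}\le e^{-\sqrt p}$. Outside it, (6) holds whenever $D(\nu\|P)\le p$. For larger relative entropies, (6) follows from $|\xi|\le2\kappa^2\Delta$. ∎

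Let $\theta$ be regular, let $y\sim\nu$, and let $T$ be any random element. Applying (6) to $\mathcal L(y\mid T)$, and using (18) and concavity, yields
$$E\big|E[\xi(y)\mid T]\big|\le K_0\Big(\frac{1+D(\nu\|P)+I(y;T)}p\Big)^{1/4}. \tag{7}$$

Define the *width* of a bounded Borel map $b:\mathbb R^p\to\mathbb R^p$ by
$$W_\nu(b)=\sup E[G'b(y)],$$
where the supremum runs over all joint laws with $y\sim\nu$ and $G\sim N_p(0,I_p)$. For gradients, this is an averaged form of the complexity introduced by Eldan (2018). Comparisons between width and information related to the next proof appear in that paper and in Liu (2023).

**Proposition 3** *Let $\theta$ be regular, $D(\nu\|P)\le D_0$, $|b|\le1/s$ and $W_\nu(b)\le\omega$, where $\omega\ge1$. Then $|E_\nu[\xi'b]|\le K(\omega^2/p)^{1/6}$.*

**Proof.** Take independent $y\sim\nu$ and $G\sim N_p(0,I_p)$, and write $b=b(y)$. Put
$$T_t=\sqrt t\,b+G,\qquad\widehat b_t=E(b\mid T_t),\qquad e(t)=E|b-\widehat b_t|^2 .$$
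Draw $\tilde y$ from $\mathcal L(y\mid T_t)$, conditionally independently of $G$ given $T_t$. Since $\tilde y\sim\nu$,
$$\omega\ge E[G'b(\tilde y)]=E[G'(\widehat b_t-b)]=E[(T_t-\sqrt t\,b)'(\widehat b_t-b)]=\sqrt t\,e(t).$$
Formula (21) then gives $I(y;T_t)\le\omega\sqrt t$. Write $b=(b-\widehat b_t)+\widehat b_t$, and apply (7) to the second term. This gives
$$|E_\nu[\xi'b]|\le K\Big(\frac\omega{\sqrt t}\Big)^{1/2}+K\Big(\frac{1+D_0+\omega\sqrt t}p\Big)^{1/4}.$$
Let $\eta=(\omega^2/p)^{1/6}$, which may be assumed to be at most one. Choose $\sqrt t=\omega/\eta^2$. Then $\omega\sqrt t=p\eta^4\ge1$, and both terms are at most $K\eta$. ∎

### 3.2 The width of a rule

Let $\phi$ be the indicator of a decision region $\{\rho=i\}$, and put $\bar\phi(y)=E\phi(y+s\varepsilon_2)$ for fixed $y$. This function is smooth and $|\nabla\bar\phi|\le1/s$, so the width of $\nabla\bar\phi$ never exceeds $\sqrt p/s$. Both families of competitors admit better bounds.

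**Proposition 4** *Assume (H1) and let $D(\nu\|P)\le D_0$. Then: i) $W_\nu(\nabla\bar\phi)\le K\sqrt r$ if $\rho\in\mathcal F_r$ and $r\le p$; ii) $W_\nu(\nabla\bar\phi)\le K\log N$ if $\rho\in\mathcal C_N$ and $N\ge2$.*

**Proof.** Take any joint law with $y\sim\nu$ and $G\sim N_p(0,I_p)$. Let $\varepsilon_2$ be independent of $(y,G)$, and put $x=y+s\varepsilon_2$. By lemma 1, $E|y|^2<\infty$.

*i)* The directions may be taken orthonormal. Indeed, one can apply the Gram–Schmidt process step by step, replacing a redundant direction by a new orthogonal one, and the original features are functions of the new ones. Put
$$T=(t_1,\dots,t_r),\qquad e_j=a_j'\varepsilon_2,\qquad\Pi=\sum_ja_ja_j' .$$
Given $(y,G)$, the direction $a_j$ is a function of $e_1,\dots,e_{j-1}$, and the $e_j$ are i.i.d. $N(0,1)$ by rotational invariance. The conditional density of $T$ is therefore $f(T\mid y)=\prod_j\varphi_s(t_j-a_j'y)$, where $\varphi_s$ is the $N(0,s^2)$ density. Differentiating in $y$ gives
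$$\nabla\bar\phi(y)=s^{-1}E\Big[\phi(x)\sum_je_ja_j\;\Big|\;y,G\Big].$$
The variables $e_j\,a_j'G$ are martingale differences. Hence, by lemma 1 and the inequality $I(G;T)\le I(y;T)$,
$$E[G'\nabla\bar\phi(y)]\le s^{-1}(E|\Pi G|^2)^{1/2}\le s^{-1}[2r+4I(y;T)]^{1/2}. \tag{8}$$

To bound the information, compare $f(T\mid y)$ with the fixed density $\prod_j\varphi_{2\ell}(t_j)$:
$$I(y;T)\le E\log\frac{f(T\mid y)}{\prod_j\varphi_{2\ell}(t_j)}=r\log\frac{2\ell}s-\frac r2+\frac{E|\Pi y|^2+rs^2}{8\ell^2}<\infty .$$
Lemma 1 gives $E|\Pi y|^2\le2\ell^2r+4\ell^2[D_0+I(y;T)]$. It follows that $I(y;T)\le2r\log(2\ell/s)+D_0$, and (8) proves the claim.

*ii)* Discard the cells of measure zero, and let $J$ be the index of the cell that contains $x$. The function $\gamma_j(y)=\Pr(J=j\mid y)$ is smooth and positive. It is also log-concave, being the convolution of a gaussian density with the indicator of a convex set (Prékopa 1973). Thus $V_j=-\log\gamma_j$ is convex. Put $Z=\nabla V_J(y)$.

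One has $\nabla V_j(y)=-s^{-1}E(\varepsilon_2\mid y,J=j)$. Applying (17) to linear functions shows that $|\nabla V_j|^2\le2s^{-2}V_j$. Since $\sum_j\gamma_j=1$,
$$EV_J(y)\le\log N,\qquad E|Z|^2\le2s^{-2}\log N,\qquad E(Z\mid y,G)=0. \tag{9}$$
Put $\eta_j=-1$ if $\phi=1$ on cell $j$, and $\eta_j=1$ otherwise. Then $\nabla\bar\phi(y)=\frac12E(\eta_JZ\mid y,G)$. Let $\tilde v$ be a copy of $v$ independent of everything else, and define $y^\circ=\tilde v+s\eta_JG$. Since $E\tilde v=0$,
$$E[G'\nabla\bar\phi(y)]=\frac1{2s}E[Z'y^\circ]. \tag{10}$$

For each $j$, the Markov kernel $G\mapsto\tilde v+s\eta_jG$ sends $N_p(0,I_p)$ to $P$. Data processing and (18) give
$$E\,D(\mathcal L(y^\circ\mid J)\|P)\le I(G;J)\le\log N,\qquad E\,D(\mathcal L(y\mid J)\|P)\le D_0+\log N.$$
Apply the transportation inequality (19) to both conditional laws. By the triangle inequality, on an extended probability space there is a vector $y^*$ such that $(J,y^*)$ has the law of $(J,y)$ and $E|y^\circ-y^*|^2\le K\log N$. Now
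$$E[Z'y^\circ]=E[Z'(y^\circ-y^*)]+E[Z'(y^*-y)]+E[Z'y].$$
By (9), the first term is at most $K\log N$ and the third is zero. By convexity, the second is at most $EV_J(y^*)-EV_J(y)=0$. The claim follows from (10). ∎

### 3.3 Comparison with LDA

Put $w_\theta(u)=e^{\theta'u}/Ee^{\theta'u}$, and let $\delta$ be as in (2).

**Proposition 5** *Assume (H1). Let $\theta$ be regular, and let $\phi$ be the indicator of a decision region of a rule in $\mathcal F_r\cup\mathcal C_N$. Then*
$$\big|E\phi(u+\theta)-E[\phi(u)w_\theta(u)]\big|\le K\delta, \tag{11}$$
$$\big|\log Ee^{t\theta'u}-t^2|\theta|^2/2\big|\le Kp^{-1/4},\qquad0\le t\le2. \tag{12}$$

**Proof.** Put $\Lambda(t)=\log Ee^{t\theta'y}$. Let $P_t$ have density $e^{t\theta'y-\Lambda(t)}$ with respect to $P$, and write $E_t$ for its expectation. The function $\Lambda$ is convex and nonnegative, and $P$ is $\ell$-subgaussian. Hence, for $0\le t\le2$,
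$$D(P_t\|P)=t\dot\Lambda(t)-\Lambda(t)\le\Lambda(2t)\le D_0 .$$
Taking for $T$ in (7) the indicator of $\{\xi'\theta>0\}$ gives
$$E_t|\xi'\theta|\le Kp^{-1/4}. \tag{13}$$
Applying (4) to $h(y)e^{t\theta'y}$ gives
$$E_t[(\theta'y)h]=E_t[(\alpha\theta+\xi)'(\nabla h+t\theta h)]. \tag{14}$$
For $h=1$ this reads $\dot\Lambda(t)=t\alpha|\theta|^2+tE_t[\xi'\theta]$. Since $\log Ee^{t\theta'u}=\Lambda(t)+t^2s^2|\theta|^2/2$, inequality (12) follows from (13).

Next put $h_t(y)=\bar\phi(y+(1-\alpha t)\theta)$ and $f(t)=E_th_t$. Then $f(0)=E\phi(u+\theta)$. Tilting $s\varepsilon_2$ by $\theta$ translates it by $s^2\theta=(1-\alpha)\theta$, so $f(1)=E[\phi(u)w_\theta(u)]$. By (14),
$$\dot f(t)=E_t[(\theta'y-\dot\Lambda(t))h_t]-\alpha E_t[\theta'\nabla h_t]=E_t[\xi'\nabla h_t]+t\operatorname{Cov}_t(\xi'\theta,h_t).$$
Both families of rules are invariant under translations. Propositions 3 and 4 therefore bound the absolute value of the first term by $K\delta$. By (13), that of the second is at most $Kp^{-1/4}\le K\delta$. Integrating over $[0,1]$ gives (11). ∎

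**Theorem 1** *Assume (H1) and (H2), with arbitrary priors. With probability at least $1-ke^{-\sqrt p}$ over the centroids, simultaneously for all $1\le r\le p$ and $N\ge k$,*
$$0\le L(l)-L(r,N)\le K\Big(\frac{r+\log^2N}p\Big)^{1/6}.$$
*On the same event, every linear rule $\tilde l$, with $\zeta$ as in (3), satisfies*
$$0\le L(\tilde l)-L(r,N)\le K\delta+4\zeta\exp\big(\max_i|\theta_i|^2/2\big). \tag{15}$$

**Proof.** It suffices to prove (15). Its left inequality holds because $\tilde l\in\mathcal C_k$. By proposition 2, all centroids are regular with the stated probability. Write $w_i=w_{\theta_i}$. By (11), for every $\rho\in\mathcal F_r\cup\mathcal C_N$ the accuracy $1-L(\rho)$ is within $K\delta$ of
$$A(\rho)=E[\pi_{\rho(u)}w_{\rho(u)}(u)]\le E\max_i\pi_iw_i(u).$$

Put $R(u)=\max_i|\beta_i'u+c_i-\log w_i(u)|$. The definition of $\tilde l$ implies
$$\pi_{\tilde l(u)}w_{\tilde l(u)}(u)\ge e^{-2R(u)}\max_i\pi_iw_i(u).$$
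Consequently $A(\rho)-A(\tilde l)\le2\sum_i\pi_iE[Rw_i]$. By (12),
$$R(u)\le Kp^{-1/4}+\sum_j\Big(|(\beta_j-\theta_j)'u|+\big|c_j+|\theta_j|^2/2\big|\Big),\qquad Ew_i^2\le\exp\big(|\theta_i|^2+Kp^{-1/4}\big).$$
One may assume $Kp^{-1/4}\le1$, since otherwise (15) is trivial. The Cauchy–Schwarz inequality and $\operatorname{Var}(u)=I_p$ then give
$$E[Rw_i]\le Kp^{-1/4}+\zeta\,e^{(1+|\theta_i|^2)/2},$$
and (15) follows. ∎

For fixed $\kappa$, $\sigma$, $\Delta$ and $k$, a tree that improves on LDA by a fixed amount must therefore have depth of order at least $p$, and at least $e^{c\sqrt p}$ leaves for some $c>0$. The one nearest neighbor rule needs at least $e^{c\sqrt p}$ training observations to do so, whatever Mahalanobis metric it uses.

## 4. THE SAMPLE RULE AND LOG-CONCAVE ERRORS

Take $n$ i.i.d. labelled observations, with class sizes $n_i$, class means $\bar x_i$ and pooled dispersion matrix $\widehat\Sigma$. The sample LDA rule $\widehat l_n$ minimizes
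$$(x-\bar x_i)'\widehat\Sigma^{-1}(x-\bar x_i)-2\log(n_i/n).$$
For equal priors the last term may be omitted without affecting what follows. Let $L_n=L(\widehat l_n)$ be the conditional error of this rule.

The Poincaré constant $\chi$ of a random vector $v$ is the least number such that $\operatorname{Var}f(v)\le\chi E|\nabla f(v)|^2$ for all smooth $f$. If $v$ is log-concave and standardized, that is, has mean zero and dispersion $I_p$, then $1\le\chi\le C\log p$ (Klartag 2023).

**Theorem 2** *Let $p\to\infty$ and $n/p\to\infty$, with $k$, the priors and $\Delta$ fixed, and assume (H2). Let $1\le r\le p$ and $N\ge k$ depend on $p$. There are absolute constants $C,c>0$ for which the following hold.*

*i) If (H1) holds with fixed $\kappa$ and $\sigma$, and if $r=o(p)$ and $\log N=o(\sqrt p)$, then $L_n-L(r,N)\to0$ in probability.*

*ii) Let $u=\sqrt{1-\sigma^2}\,v+\sigma\varepsilon$, where $\sigma>0$ is fixed and $v$ is any standardized log-concave vector independent of $\varepsilon$. If $\chi^C(r+\log^2N)/p\to0$, the same conclusion holds.*

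*iii) If $u$ is any standardized log-concave vector and $k\le r\le p^c$, then $L_n-\inf\{L(\rho):\rho\in\mathcal F_r^0\}\to0$ in probability.*

**Proof.** The rule $\widehat l_n$ is linear, with
$$\beta_i=\widehat\Sigma^{-1}\bar x_i,\qquad c_i=-\tfrac12\bar x_i'\widehat\Sigma^{-1}\bar x_i+\log\frac{n_i}{n\pi_i}.$$
One has $n_i/n\to\pi_i$ in probability. Given $n_i\ge1$, the mean of $|\bar x_i-\theta_i|^2$ is $p/n_i$. When $n/p\to\infty$, the matrix $n^{-1}\sum_ju_ju_j'$ of the training errors converges to $I_p$ in operator norm, in probability. This holds for uniformly subgaussian errors (Vershynin 2018, theorem 4.6.1) and for log-concave errors (Adamczak et al. 2010). Hence $\|\widehat\Sigma-I_p\|\to0$ and $\zeta\to0$ in probability in all three cases. Part *i)* follows from (15).

For part *ii)*, it is convenient to let $\sigma$ depend on $p$. It will be shown that the conclusion holds for any linear rule that is independent of the observation to be classified and has $\zeta\to0$ in probability, provided that there is a sequence $t$ with
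$$\chi\sqrt t/\sigma^2\to0,\qquad(\sigma t)^{-C_1}\delta\to0. \tag{16}$$
Here $C_1$ is a suitable absolute constant. The device, taken from the stochastic localization of Eldan (2013), is to give the competitor a very noisy look at the error.

Let $v$ refer to the observation to be classified. Put $Y=\sqrt t\,v+G$, where $G$ is an independent standard gaussian vector, and let $m=E(v\mid Y)$ and $A=\operatorname{Var}(v\mid Y)$. By lemma 2 of appendix 7.3, after changing $t$ by a factor of at most two,
$$E[mm']\le4tI_p,\qquad E\|A-I_p\|_F^2\le C\chi\sqrt t\,p .$$
Given $Y$, the density of $v$ is $e^{-t|v|^2/2}$ times a log-concave function. By Caffarelli (2000), such a law is a $t^{-1/2}$-Lipschitz image of $N_p(0,I_p)$. In particular $A\le t^{-1}I_p$. The conditional mean and dispersion of $u$ are
$$\bar u=\sqrt{1-\sigma^2}\,m,\qquad S=(1-\sigma^2)A+\sigma^2I_p .$$
For large $p$ they satisfy $\sigma^2I_p\le S\le t^{-1}I_p$ and $ES\le I_p$.

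The vector $Y$ is independent of the label, the centroids and the training data. Given $Y$, the vector $x^*=S^{-1/2}(x-\bar u)$ follows the standardized location model with centroids $\theta_i^*=S^{-1/2}\theta_i$. These satisfy (H2) with constant $\Delta/\sigma$. The gaussian part of the new error has dispersion $\sigma^2S^{-1}$, which lies between $\sigma^2tI_p$ and $I_p$. Thus (H1) holds with $\sigma^*=\sigma\sqrt t$ and $\kappa^*=2/(\sigma\sqrt t)$. The corresponding constant $K^*$ is $O((\sigma t)^{-C_1})$, so $K^*\delta\to0$.

In terms of $x^*$, the linear rule has coefficients $\beta_i^*=S^{1/2}\beta_i$ and $c_i^*=c_i+\beta_i'\bar u$. Put $d_i=\sigma^{-1}|(S-I_p)\theta_i|$. Then
$$|\theta_i^*-\theta_i|\le d_i,\qquad|\beta_i^*-\theta_i^*|\le|S^{1/2}(\beta_i-\theta_i)|+d_i .$$
Condition (H2) implies $E\theta_i\theta_i'\le\Delta^2I_p/p$, so $Ed_i^2\le C\Delta^2\chi\sqrt t/\sigma^2\to0$. Averaging over $Y$ alone,
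$$E_Y|S^{1/2}(\beta_i-\theta_i)|^2\le|\beta_i-\theta_i|^2,\qquad E_Y(\beta_i'\bar u)^2\le4t|\beta_i|^2 .$$
Hence the distance $\zeta^*$ for the conditional problem tends to zero in probability, and $\max_i|\theta_i^*|\le\Delta+o_P(1)$.

Let $\Gamma\in[0,1]$ be the difference in (15) for the conditional problem. It is measurable, because an infimum of errors is continuous in the class laws for the total variation distance. Theorem 1, applied for each $Y$, shows that $\Gamma\to0$ in probability and hence in mean. An infimum of averages is at least the average of the infima, so the unconditional difference is at most $E_Y\Gamma$. This proves the claim under (16).

For fixed $\sigma$, take $C=12C_1$ in the statement. Then $\eta=\chi^{2C_1}\delta\to0$, and $t=\chi^{-2}\eta^{1/(2C_1)}$ satisfies (16). Part *ii)* follows.

For part *iii)*, write a rule in $\mathcal F_r^0$ as a function of $Bx$, where $B$ has $r$ orthonormal rows. Then $Bu$ is standardized and log-concave in $\mathbb R^r$. Adding an independent $N_r(0,h^2I_r)$ vector changes such a law by at most $Crh$ in total variation (Eldan and Klartag 2008, proposition 10). Take $h=p^{-2c}$. Replacing $x$ by $x+h\varepsilon$ then changes the errors of all rules in $\mathcal F_r^0$, including $\widehat l_n$, by $O(p^{-c})$ uniformly.

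After division by $\sqrt{1+h^2}$, the new model has the form in *ii)* with $\sigma=h/\sqrt{1+h^2}$, and still $\zeta\to0$. Take $N=k$ and $t=p^{-10c}$. The two quantities in (16) are $O(p^{-c}\log p)$ and $O(p^{12cC_1-(1-c)/6})$. Both tend to zero if $c$ is small enough. ∎

By Klartag's bound, the condition in *ii)* differs from that in *i)* by at most a power of $\log p$. The recent preprint of Bizeul, Klartag and Lehec (2026) shows that $\chi\le C$, and with that result the two conditions coincide.

## 5. SHARPNESS OF THE TWO THRESHOLDS

Let $k=2$ and $\pi_1=\pi_2$. Let the coordinates of $u$ be i.i.d. copies of a fixed symmetric, non-normal variable $U$ of variance one that satisfies (H1) in dimension one. Let $\theta_1=-\theta_2$ have independent coordinates, equal to $\pm\Delta/\sqrt p$ with equal probabilities. Then (H1) and (H2) hold with fixed constants. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

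**Theorem 3** *In this model $L(l)\to\Phi(-\Delta)$. For every $0<\epsilon\le1$, with $r=\lfloor\epsilon p\rfloor$ and $N=\lfloor e^{\epsilon\sqrt p}\rfloor$,*
$$\limsup_{p\to\infty}\ \inf_{\rho\in\mathcal F_r^0}L(\rho)<\Phi(-\Delta),\qquad\limsup_{p\to\infty}\ \inf_{\rho\in\mathcal C_N}L(\rho)<\Phi(-\Delta).$$

**Proof.** By symmetry, assume that all coordinates of $\theta_1$ are positive and that $g=1$. Let $\psi$ be an odd smooth function that, with its first two derivatives, grows at most exponentially. Taylor's formula gives
$$p^{-1/2}\sum_j\psi(x_j)=p^{-1/2}\sum_j\psi(u_j)+\Delta E\dot\psi(U)+o_P(1).$$
For $\psi(x)=x$, the central limit theorem yields $L(l)\to\Phi(-\Delta)$.

Let $M(a)=Ee^{aU}$. Since $U$ is not normal, the odd function $a-\dot M(a)/M(a)$ takes a value $d>0$ at some $a$. Put $\psi(x)=\sinh(ax)/M(a)$, so that $E\dot\psi(U)-E[U\psi(U)]=d$. The statistic
$$S_{\eta,\epsilon}=p^{-1/2}\Big[\sum_{j\le p}x_j+\eta\sum_{j<\lfloor\epsilon p\rfloor}\psi(x_j)\Big]$$
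is asymptotically normal, with mean $\Delta(1+\eta\epsilon E\dot\psi)$ and variance $1+2\eta\epsilon E[U\psi]+\eta^2\epsilon E\psi^2$. As $\eta\downarrow0$, the ratio of mean to standard deviation is $\Delta(1+\eta\epsilon d)+O(\eta^2)$. For small $\eta>0$, the sign of $S_{\eta,\epsilon}$ is thus a rule in $\mathcal F_r^0$ that proves the first inequality.

The second inequality uses a random partition, in the spirit of the random polytopes of Nazarov (2003). Choose $c>0$ with $c\log[M(2a)/M(a)^2]<\epsilon$, and put $m=\lceil c\sqrt p\rceil$ and $H=\lfloor N/2\rfloor$. For $h=1,\dots,H$, let $X_h(x)$ be the sum of $m$ coordinates of $x$, all indices being drawn independently and uniformly. Let $\gamma_h^\pm$ be independent standard Gumbel variables, and define the affine functions
$$A_h^\pm(x)=\pm\frac c{\eta\sqrt p}\sum_jx_j\pm aX_h(x)+\gamma_h^\pm .$$
Assign $x$ to the first group when $\max_hA_h^+(x)>\max_hA_h^-(x)$. The set on which a given affine function is the largest is convex, so every realization of this rule belongs to $\mathcal C_N$.

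For constants $b_h$, the variable $\max_h(b_h+\gamma_h^\pm)-\log\sum_he^{b_h}$ is standard Gumbel. Therefore
$$\max_hA_h^+-\max_hA_h^-=\frac{2c}{\eta\sqrt p}\sum_jx_j+\log\frac{\sum_he^{aX_h}}{\sum_he^{-aX_h}}+\lambda,$$
where $\lambda$ is a standard logistic variable independent of $x$.

Put $\widehat M(a)=p^{-1}\sum_je^{ax_j}$. Given $x$, the average $H^{-1}\sum_he^{\pm aX_h}$ has mean $\widehat M(\pm a)^m$. Its squared coefficient of variation is at most $H^{-1}[\widehat M(\pm2a)/\widehat M(\pm a)^2]^m$, which tends to zero in probability by the choice of $c$. The logarithm above is then
$$m\log\frac{\widehat M(a)}{\widehat M(-a)}+o_P(1)=\frac{2c}{\sqrt p}\sum_j\psi(x_j)+o_P(1).$$
So the rule is given by the sign of $S_{\eta,1}+\eta\lambda/(2c)+o_P(1)$. Since $\lambda$ has mean zero and finite variance, the average error of the rule converges to
$$\Phi(-\Delta)-\eta\,d\,\Delta\,\varphi(\Delta)+O(\eta^2).$$
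This is less than $\Phi(-\Delta)$ for small $\eta>0$. For each $p$, some realization of the rule does at least as well as the average. ∎

In this model the Bayes error can be far below $\Phi(-\Delta)$. The expansion at the start of the proof gives
$$\limsup_{p\to\infty}L^*\le\Phi\big(-\Delta\,E\dot\psi(U)/\{E\psi^2(U)\}^{1/2}\big)$$
for every nonzero odd smooth $\psi$ with compact support. Take $U=\sqrt{1-\sigma^2}\,V+\sigma\varepsilon$, with $V$ uniform on $[-\sqrt3,\sqrt3]$. Choose $\psi$ bounded by one and supported near $\pm\sqrt3$, with $\psi(\sqrt3)=1$. As $\sigma\to0$, $E\dot\psi(U)\to1/\sqrt3$, while the limit of $E\psi^2(U)$ can be made as small as desired. Thus, for a small fixed $\sigma$, the limiting Bayes error is as small as desired, although all rules below the two thresholds have error at least $\Phi(-\Delta)-o(1)$. This example is also log-concave.

## 6. FINAL COMMENTS

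Under (H1) and (H2), the good standing of LDA against trees, prototypes and reduced rank methods does not require it to be nearly Bayes. LDA attains the best error available to these methods below the two thresholds as soon as $n/p\to\infty$. A partition rule with at most one cell per observation needs a sample size exponential in $\sqrt p$ to do better. This gives a precise form to the explanation recalled in section 1.

Heavy tails can be accommodated when the priors are equal, because $l$ is then unchanged if $u$ is multiplied by a scalar. Suppose that an error satisfying (H1) is multiplied by an independent positive factor with a fixed law. Conditioning on that factor in theorem 1 shows that $L(l)-L(r,N)\to0$ in probability when $\delta\to0$ and the constants are fixed. This covers the contaminated normal and Student errors considered by Velilla and Hernández (2002), together with asymmetric analogues of them.

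Some condition on the centroids is necessary. If they lie on the first axis and $u$ has independent coordinates, the problem is one dimensional. The Bayes rule then belongs to $\mathcal F_1$, and for a skewed coordinate it generally differs from LDA.

The gaussian term in (H1) cannot be omitted from the result on convex cells. Let $u$ be uniform on $[-\sqrt3,\sqrt3]^p$, with centroids as in section 5. The rule that checks whether $x$ lies in the support of the first class belongs to $\mathcal C_{2p+1}$, and its error is $\frac12(1-\Delta/\sqrt{3p})^p\to0$.

The theorems do not cover unequal class dispersions. Nor do they cover procedures that combine all $p$ coordinates nonlinearly, such as additive models, large forests or kernel machines, and section 5 shows that additive rules can indeed beat LDA. The exponent $1/6$ in theorem 1 and the exponent $c$ in theorem 2 are not claimed to be optimal.

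## 7. APPENDIX

### 7.1 Auxiliary inequalities

The variational formula for relative entropy and the chain rule give
$$E_\nu f\le D(\nu\|P_0)+\log E_{P_0}e^f, \tag{17}$$
$$E\,D(\mathcal L(w\mid T)\|P_0)=D(\mathcal L(w)\|P_0)+I(w;T). \tag{18}$$
If $P_0$ is a centered $\ell$-Lipschitz image of a standard gaussian law, it is $\ell$-subgaussian by gaussian concentration. The inequality of Talagrand (1996), carried over by the Lipschitz map, bounds the quadratic Wasserstein distance to $P_0$:
$$\mathcal W_2(\nu,P_0)^2\le2\ell^2D(\nu\|P_0). \tag{19}$$

The first part of the next lemma is the argument of Hsu, Kakade and Zhang (2012).

**Lemma 1** *Let $P_0$ be $b$-subgaussian. For every fixed matrix $B$ with $\|B\|\le1/(2b)$,*
$$E_{P_0}e^{|Bw|^2}\le e^{2b^2\|B\|_F^2}. \tag{20}$$
*If $(w,T)$ has any joint law and $B=B(T)$ satisfies $\|B\|\le\beta$, then*
$$E|Bw|^2\le2b^2E\|B\|_F^2+4b^2\beta^2\big[D(\mathcal L(w)\|P_0)+I(w;T)\big].$$

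**Proof.** Let $G$ be an independent standard gaussian vector, and let $s_j$ be the singular values of $B$. Then
$$E_{P_0}e^{|Bw|^2}=Ee^{\sqrt2\,G'Bw}\le Ee^{b^2|B'G|^2}=\prod_j(1-2b^2s_j^2)^{-1/2}.$$
Since $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$, (20) follows. For the second claim, condition on $T$, apply (17) and (20) to $B/(2b\beta)$, and average using (18). ∎

Finally, let $T_t=\sqrt t\,w+G$, where $w$ is bounded or log-concave and $G$ is an independent standard gaussian vector. Guo, Shamai and Verdú (2005) and Payaró and Palomar (2009) give, respectively,
$$I(w;T_t)=\frac12\int_0^tE|w-E(w\mid T_a)|^2\,da, \tag{21}$$
$$E|E(w\mid T_t)|^2=|Ew|^2+\int_0^tE\|\operatorname{Var}(w\mid T_a)\|_F^2\,da. \tag{22}$$

### 7.2 Proof of proposition 1

The kernel is constructed as in Chatterjee (2009). Let $z_t=tz+\sqrt{1-t^2}\,\tilde z$, where $\tilde z$ is an independent copy of $z$. The gaussian covariance identity is
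$$\operatorname{Cov}(f_1(z),f_2(z))=\int_0^1E[\nabla f_1(z_t)'\nabla f_2(z)]\,dt .$$
Write $\partial F$ for the Jacobian matrix of $F$, and put
$$\tau=\Big(\int_0^1E[\partial F(z_t)\mid z]\,dt\Big)\partial F(z)' .$$
Then $\|\tau\|\le\kappa^2$. Taking for $f_1$ the coordinates of $F$, and $f_2=h\circ F$, gives
$$E[v\,h(v)]=E[\tau\nabla h(v)]. \tag{23}$$
In particular $E\tau=Evv'=(1-\sigma^2)I_p$. Define $Q(y)=E(\tau\mid y)-(1-\sigma^2)I_p$. Identity (4) follows from (23) and gaussian integration by parts in $\varepsilon_1$.

Next apply (23) to $h(v)=v_j\psi(v+s\varepsilon_1)$, where $\psi$ is smooth with compact support, and use $E[\nabla\psi(y)\mid z]=s^{-1}E[\varepsilon_1\psi(y)\mid z]$. This gives
$$E[vv'\psi(y)]=E[(\tau+s^{-1}\tau\varepsilon_1v')\psi(y)].$$
Hence, for every matrix $B$,
$$\operatorname{tr}(B'Q(y))=E\big[v'Bv-E(v'Bv)-s^{-1}\varepsilon_1'\tau'Bv\;\big|\;y\big].$$
By the Jensen and Cauchy–Schwarz inequalities,
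$$\big(Ee^{\operatorname{tr}(B'Q)}\big)^2\le Ee^{2[v'Bv-E(v'Bv)]}\;Ee^{-2s^{-1}\varepsilon_1'\tau'Bv}.$$

The Maurey–Pisier inequality (Pisier 1986) states that $Ee^{f(z)-Ef(z)}\le Ee^{\pi^2|\nabla f(z)|^2/8}$ for integrable, locally Lipschitz $f$. It bounds the first factor by $E\exp\{\pi^2\kappa^2|(B+B')v|^2/2\}$. Integration over $\varepsilon_1$ bounds the second by $E\exp\{2\kappa^4s^{-2}|Bv|^2\}$. Since $v$ is $\kappa$-subgaussian, (20) provides a constant $K_2$ of the form $K$ such that
$$\log Ee^{\operatorname{tr}(B'Q)}\le K_2\|B\|_F^2\quad\text{whenever }\|B\|\le1/K_2 .$$
Put $M=E_\nu Q$ and $t=1/(2\kappa^2K_2)$. Taking $B=tM$ and using (17) gives
$$t\|M\|_F^2\le D(\nu\|P)+\tfrac t2\|M\|_F^2,$$
which is (5). ∎

### 7.3 A noisy observation of a log-concave vector

**Lemma 2** *Let $v$ be standardized and log-concave, with Poincaré constant $\chi$. Put $Y_t=\sqrt t\,v+G$, $m_t=E(v\mid Y_t)$ and $A_t=\operatorname{Var}(v\mid Y_t)$. If $\chi\sqrt{2t_0}\le1$, there is $t\in[t_0/2,t_0]$ such that $E[m_tm_t']\le4tI_p$ and $E\|A_t-I_p\|_F^2\le18\chi\sqrt{t_0}\,p$.*

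**Proof.** Let $\psi$ be bounded with $E\psi(Y_t)^2\le1$, and put $h(v)=E[\psi(Y_t)\mid v]$. Then
$$\nabla h=\sqrt t\,E[G\psi\mid v],\qquad\nabla^2h=t\,E[(GG'-I_p)\psi\mid v].$$
Bessel's inequality gives $E|\nabla h|^2\le t$ and $E\|\nabla^2h\|_F^2\le2t^2$. With $b=E\nabla h$, two applications of the Poincaré inequality give $\operatorname{Var}(h(v)-b'v)\le2\chi^2t^2$. Thus, for every unit vector $a$,
$$E[(a'm_t)\psi(Y_t)]=a'b+E[(a'v)(h(v)-b'v)]\le\sqrt t\,(1+\chi\sqrt{2t}).$$
Taking the supremum over $\psi$ yields
$$E[m_tm_t']\le t(1+\chi\sqrt{2t})^2I_p\le4tI_p\qquad\text{for }t\le t_0 .$$
By (22) and the identity $E\operatorname{tr}A_t=p-E|m_t|^2$,
$$\int_0^{t_0}E\|A_t-I_p\|_F^2\,dt=E|m_{t_0}|^2-pt_0+2\int_0^{t_0}E|m_t|^2dt\le3\sqrt2\,\chi pt_0^{3/2}+4pt_0^2 .$$
The right side is at most $9\chi pt_0^{3/2}$. The integrand is therefore at most $18\chi\sqrt{t_0}\,p$ at some point of $[t_0/2,t_0]$. ∎

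## REFERENCES

[1] Adamczak, R., Litvak, A. E., Pajor, A. and Tomczak-Jaegermann, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *Journal of the American Mathematical Society*, **23**, 535-561.

[2] Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan-Lovász-Simonovits conjecture. arXiv:2610.05474.

[3] Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, **214**, 547-563.

[4] Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, **143**, 1-40.

[5] Cook, R. D. and Yin, X. (2001). Dimension reduction and visualization in discriminant analysis (with discussion). *Australian and New Zealand Journal of Statistics*, **43**, 147-199.

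[6] Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *The Annals of Statistics*, **12**, 793-815.

[7] Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, **23**, 532-569.

[8] Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geometric and Functional Analysis*, **28**, 1548-1596.

[9] Eldan, R. and Klartag, B. (2008). Pointwise estimates for marginals of convex bodies. *Journal of Functional Analysis*, **254**, 2275-2293.

[10] Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, **51**, 1261-1282.

[11] Hall, P. and Li, K. C. (1993). On almost linearity of low dimensional projections from high dimensional data. *The Annals of Statistics*, **21**, 867-889.

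[12] Hastie, T., Tibshirani, R. and Friedman, J. (2001). *The Elements of Statistical Learning*. New York: Springer.

[13] Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, **17**, no. 52.

[14] Klartag, B. (2007). A central limit theorem for convex sets. *Inventiones Mathematicae*, **168**, 91-131.

[15] Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, paper no. 4.

[16] Leeb, H. (2013). On the conditional distributions of low-dimensional projections from high-dimensional data. *The Annals of Statistics*, **41**, 464-483.

[17] Liu, J. (2023). From soft-minoration to information-constrained optimal transport and spiked tensor models. *IEEE International Symposium on Information Theory*.

[18] Michie, D., Spiegelhalter, D. and Taylor, C. (eds.) (1994). *Machine Learning, Neural and Statistical Classification*. Ellis Horwood.

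[19] Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Mathematics*, **1807**, 169-187.

[20] Payaró, M. and Palomar, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Transactions on Information Theory*, **55**, 3613-3628.

[21] Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics*, **1206**, 167-241.

[22] Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, **34**, 335-343.

[23] Reeves, G. (2017). Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.

[24] Seddik, M. E. A., Louart, C., Tamaazousti, M. and Couillet, R. (2020). Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures. *International Conference on Machine Learning*.

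[25] Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, **6**, 587-600.

[26] Velilla, S. and Hernández, A. (2002). On the consistency and robustness properties of linear discriminant analysis. Working Paper 02-35, Universidad Carlos III de Madrid.

[27] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.
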